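# The Label Complexity of Semi-supervised Group DRO with On-Demand Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many labeled and unlabeled examples are needed to come within $\epsilon$ of the optimal worst-group error in binary classification. The learner chooses which of $k$ groups to sample and may output a randomized classifier. No similarity between the groups is assumed.

Let $\eta_r$ bound the worst-group error attainable when the groups may share $r$ classifiers from a class of VC dimension $d$. For every class with $d\ge4$, every $k\ge2$, and every non-increasing sequence $(\eta_r)$ in $[0,1]$ with $\eta_1\ge400\epsilon$, the minimax number of labels is
$$\widetilde\Theta\left(\min_{1\le r\le k}\left\{\frac{(d+k)\eta_r}{\epsilon^2}+\frac{\sqrt{(d+k)(rd+k)}}{\epsilon}\right\}\right).$$
One algorithm attains this without knowing the sequence. Given $\eta_1$, it also uses a near-optimal total number of examples.

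For example, if each group is labeled without noise by its own classifier, the label complexity is $\widetilde\Theta(\min\{(d\sqrt k+k\sqrt d)/\epsilon,\ (d+k)/\epsilon^2\})$, whereas supervised learners need $\Omega((d+k)/\epsilon^2)$ labels. For finite classes, the upper bound extends to a family of bounded losses that need not be symmetric or satisfy the triangle inequality.

**Keywords:** semi-supervised learning, group DRO, multi-distribution learning, label complexity

## 1. Introduction

A model that serves several populations is often judged by its error on the population it serves worst. Group distributionally robust optimization (DRO) minimizes this quantity (Sagawa et al., 2020). Because labels are costly and groups can be numerous, it is natural to ask how much of the work unlabeled data can do.

Awasthi, Kale and Pensia (2024) initiated the study of this question. They pseudo-label each label-poor group using the best classifier of a label-rich group, assuming that this classifier has regret at most $\Delta$ there. Their method has worst-group error at most $\mathsf{OPT}+2\Delta+2\max_gL_g^*$, where $L_g^*$ is the best-in-class error of group $g$. They also give lower bounds for proper learners whose label budget on the label-poor groups does not grow with the class.

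This leaves open how many labels are needed to reach $\mathsf{OPT}+\epsilon$. It also leaves open whether unlabeled data helps when the groups are unrelated. We answer both questions in the on-demand model of Haghtalab et al. (2022), where the learner decides which group each example is drawn from. Our contributions are the following.

1. For binary classification with $d\ge4$ and $\epsilon\le\eta_1/400$, we characterize the feasible pairs of labeled and unlabeled budgets up to logarithmic factors (Theorem 1).
2. Given pseudo-labelers with error at most $v\ge\epsilon$, we show that $\widetilde O((d+k)v/\epsilon^2)$ labels in total remove the bias of pseudo-labeling, however large $\mathsf{OPT}$ is (Theorem 3). For binary classification, this step needs only a weighted empirical risk minimization (ERM) oracle.
3. We prove matching lower bounds for the zero-one loss (Theorem 6). They hold for every class with $d\ge4$ and for improper randomized learners. The bounds on labels hold even when the marginals are known.
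4. We give an algorithm that decides from the data how many pseudo-labelers to train and how accurately to train them (Theorem 8).

### 1.1. Related Work

Supervised on-demand learning takes $\widetilde O((d+k)/\epsilon)$ examples when $\mathsf{OPT}=0$ (Blum et al., 2017). In general it takes $\widetilde\Theta((d+k)/\epsilon^2)$ examples (Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024). Zhang and Zhou (2025) refined the upper bound to $\widetilde O((d+k)(\mathsf{OPT}+\epsilon)/\epsilon^2)$, which is the term $r=1$ of our formula. They, and Rittler and Chaudhuri (2023), also study active learners that choose individual points to label. For small $\epsilon$, those bounds still contain a term of at least $k\,\mathsf{OPT}/\epsilon^2$. Our learners choose only the group.

Wegel et al. (2025) show that pseudo-labeling is consistent for Bregman losses when each task's Bayes predictor is learnable. For the zero-one loss with noisy labels, they show that unlabeled data does not reduce the worst-case cost of learning all linear trade-offs.

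Sharing $r$ hypotheses among many tasks was studied by Crammer and Mansour (2012) and by Deng and Qiao (2024). When $\eta_r\le\epsilon$, the latter learn a separate $O(\epsilon)$-accurate predictor for each group from $\widetilde O((rd+k)/\epsilon)$ labels. Our Algorithm 2 is an adaptive version of their procedure, which builds on that of Blum et al. (2017).

We borrow three further ideas. Correcting an imputed loss with true labels is the basis of doubly robust and prediction-powered estimation (Robins et al., 1994; Angelopoulos et al., 2023). Reusing samples along a multiplicative-weights trajectory, and bounding the coordinatewise maximum of that trajectory, is due to Zhang et al. (2024). We need such a bound for importance-weighted feedback and give a short proof by dyadic chaining. Finally, Hanashiro et al. (2026) prove lower bounds by hiding a testing problem in one group. They obtain a $k\sqrt d/\epsilon$ term for a different problem, with group-specific outputs and Massart noise around a shared classifier.

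### 1.2. Notation

An instance $P=(P_1,\dots,P_k)$ consists of $k\ge2$ distributions on $\mathcal X\times\mathcal Y$. The class $\mathcal F$ consists of maps $\mathcal X\to\mathcal A$, and the loss is $\ell:\mathcal A\times\mathcal Y\to[0,1]$. For a distribution $\lambda$ on $[k]$, write
$$L_g(f)=\mathbf E_{P_g}\ell(f(x),y),\qquad L_\lambda(f)=\sum_g\lambda_gL_g(f),\qquad\varphi(\lambda)=\inf_{f\in\mathcal F}L_\lambda(f).$$
The loss of a randomized predictor is averaged over its randomness. *Binary classification* means $\mathcal A=\mathcal Y=\{\pm1\}$ with the zero-one loss.

We set $\Lambda=\ln((d+k)/\epsilon)$, and a tilde hides powers of $\Lambda$. The letter $C$ denotes a sufficiently large absolute constant. We make the usual measurability assumptions.

### 1.3. Metrics of Interest

Let $\mathsf{OPT}=\inf_{f\in\mathcal F}\max_gL_g(f)$ and $L_g^*=\inf_{f\in\mathcal F}L_g(f)$.

At each step, the learner names a group and requests an independent labeled or unlabeled example from it. It has *budget* $(N,M)$ if it never makes more than $N$ labeled and $M$ unlabeled requests. Its output $h$ may be randomized and does not see the group at test time. The learner *succeeds* on $P$ if $\max_gL_g(h)\le\mathsf{OPT}+\epsilon$ with probability at least $0.9$.

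### 1.4. The Cost of Standard Approaches

**Example 1.** *In binary classification, each group $g$ is labeled without noise by its own unknown $f_g\in\mathcal F$. These classifiers are unrelated, so $\mathsf{OPT}$ can be a constant although every $L_g^*$ is zero.*

- **Ignoring unlabeled data** costs $\Omega((d+k)/\epsilon^2)$ labels, by Theorem 6(c).
- **Pseudo-labeling** adds a term proportional to the pseudo-labelers' error. Learning every $f_g$ to error $\epsilon$ costs about $kd/\epsilon$ labels.

A better plan is to learn each $f_g$ only to error $v$, using about $kd/v$ labels. We then correct the resulting bias using about $(d+k)v/\epsilon^2$ more. The two costs balance at $v=\epsilon\sqrt{kd/(d+k)}$, for a total of order $(d\sqrt k+k\sqrt d)/\epsilon$.

## 2. Structural Parameters

We measure the similarity between groups by the following sequence.

**Definition (Profile).** *For $1\le r\le k$, let*
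$$\eta_r(P)=\inf_{f_1,\dots,f_r\in\mathcal F}\ \max_g\ \min_{j\le r}L_g(f_j).$$
*An instance* obeys *a sequence $\eta=(\eta_1,\dots,\eta_k)$ if $\eta_r(P)\le\eta_r$ for all $r$.*

The profile decreases from $\eta_1(P)=\mathsf{OPT}$ to $\eta_k(P)=\max_gL_g^*$. Its last value measures noise within the groups, and its decrease measures conflict between them. Define
$$Q(\eta,\epsilon)=\min_{1\le r\le k}\left\{\frac{(d+k)\eta_r}{\epsilon^2}+\frac{\sqrt{(d+k)(rd+k)}}{\epsilon}\right\}.$$

**Theorem 1 (Main Result).** *Consider binary classification with any class of VC dimension $d\ge4$ and any $k\ge2$. Let $1\ge\eta_1\ge\dots\ge\eta_k\ge0$ and $0<\epsilon\le\eta_1/400$. A learner with budget $(N,M)$ that succeeds on every instance obeying $\eta$ must have*
$$N=\Omega(Q(\eta,\epsilon))\qquad\text{and}\qquad N+M=\Omega\big((d+k)\eta_1/\epsilon^2\big).$$
*The first bound holds even if the learner is given the marginals. Conversely, one learner meets both bounds at once, up to a factor $O(\Lambda^5)$.*

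Thus the label budget can be minimized without increasing the total number of examples, apart from logarithmic factors. For a constant profile, unlabeled data gives no polynomial saving. Taking $\eta_k=0$ and all other $\eta_r=1$ settles Example 1.

**Corollary 2.** *For $d\ge4$, $k\ge2$ and $\epsilon\le1/400$, the minimax label complexity of Example 1 is*
$$\widetilde\Theta\left(\min\left\{\frac{d\sqrt k+k\sqrt d}{\epsilon},\ \frac{d+k}{\epsilon^2}\right\}\right).$$

Our upper bounds use only the following conditions on the class and the loss.

**Assumption 1.** *(i) For some $d\ge1$, the class $\mathcal F$ has at most $(n+1)^d$ restrictions to any $n$ points. (ii) There is a known* imputed loss *$\tilde\ell:\mathcal A\times\mathcal A\to[0,1]$ such that*
$$\big(\ell(a,y)-\tilde\ell(a,t)\big)^2\le\ell(t,y)\qquad\text{for all }a,t\in\mathcal A,\ y\in\mathcal Y.$$

Part (i) holds for VC dimension $d$ by Sauer's lemma, and for finite classes with $d=\max\{1,\log_2|\mathcal F|\}$. Part (ii) holds with $\tilde\ell=\ell$ for the zero-one loss and for every metric bounded by one.

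If (ii) holds with an extra factor $B\ge1$ on the right, dividing $\ell$, $\tilde\ell$ and $\epsilon$ by $B$ removes that factor. This covers three further cases:

- The squared loss on $[0,1]$, with $B=4$.
- Asymmetric cost matrices with zero diagonal and all other entries in $[1/B,1]$.
- The log loss $\ell(a,y)=\ln(1/a_y)/B$ on probability vectors with entries at least $e^{-B}$. Here take $\tilde\ell(a,t)=\sum_{y'}t_{y'}\ell(a,y')$. The left side of (ii) is then at most $(1-t_y)^2\le\ln(1/t_y)$.

## 3. Algorithm in the Idealized Setting

We first suppose that the pseudo-labelers, which we call *teachers*, are provided.

**Setting 1 (Idealized Setting).** *The learner is given functions $t_1,\dots,t_k:\mathcal X\to\mathcal A$ and numbers $\epsilon\le v\le\theta\le1$ with $\theta\ge12\epsilon$. These satisfy $\mathsf{OPT}\le\theta$ and $L_g(t_g)\le v$ for all $g$.*

For an example from group $g$, split the loss into a proxy and a correction:
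$$\mathrm{px}_g(f;x)=\tilde\ell(f(x),t_g(x)),\qquad\mathrm{cr}_g(f;x,y)=\ell(f(x),y)-\mathrm{px}_g(f;x).$$
The proxy needs no label. By Assumption 1, the correction has second moment at most $v$ for every $f$. We use this decomposition in two estimators.

**Estimating a mixture of groups.** Give each group a labeled stream $(x_{gi},y_{gi})_{i\ge1}$ and an unlabeled stream $(x'_{gi})_{i\ge1}$. An example is requested when it is first needed and is reused afterwards. Let $u=C(d+k)\Lambda$, $n=\lceil uv/\epsilon^2\rceil$ and $m=\lceil u\theta/\epsilon^2\rceil$. Define
$$\widehat L_\lambda(f)=\frac1m\sum_g\sum_{i\le\lceil m\lambda_g\rceil}\mathrm{px}_g(f;x'_{gi})+\frac1n\sum_g\sum_{i\le\lceil n\lambda_g\rceil}\mathrm{cr}_g(f;x_{gi},y_{gi}).$$

**Probing one group.** Let $p=v/\theta$. With probability $p$, request a fresh labeled example and return $Z=\mathrm{px}_g+\mathrm{cr}_g/p$. Otherwise, request a fresh unlabeled example and return $Z=\mathrm{px}_g$. Given the underlying pair $(x,y)$, the probe has mean $\ell(f(x),y)$ and variance at most $\mathrm{cr}_g^2/p$. Hence
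$$\mathbf EZ=L_g(f),\qquad\mathbf EZ^2\le L_g(f)+\theta,\qquad|Z|\le\theta/v.\tag{1}$$

> **Algorithm 1: Group DRO with Given Teachers**
>
> 1. Let $\kappa=\epsilon/\theta$. Let $T$ be the least power of two that is at least $\theta\ln k/\epsilon^2$. Let $\lambda_0$ be uniform.
> 2. For $s=0,\dots,T-1$:
>    - Choose $f_s\in\arg\min_{f\in\mathcal F}\widehat L_{\lambda_s}(f)$.
>    - Probe $f_s$ once on each group $g$, obtaining $Z_{s,g}$.
>    - Set $\lambda_{s+1,g}\propto\lambda_{s,g}\exp(\kappa Z_{s,g})$.
> 3. Return the uniform mixture $h$ of $f_0,\dots,f_{T-1}$.

In binary classification, $\mathrm{cr}_g=\mathbf 1[f(x)\ne y]+\mathbf 1[f(x)\ne-t_g(x)]-1$. Each round is therefore one call to an ERM oracle with nonnegative weights.

## 4. Generalization Analysis

The following theorem is proved in Appendix A.

**Theorem 3 (Idealized Setting).** *Under Assumption 1 and Setting 1, with probability at least $0.95$, Algorithm 1 returns $h$ with $\max_gL_g(h)\le\mathsf{OPT}+200\epsilon$ and uses*
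$$O\big((d+k)v\Lambda^4/\epsilon^2\big)\text{ labeled and }O\big((d+k)\theta\Lambda^4/\epsilon^2\big)\text{ unlabeled examples.}$$

The idealized setting of Awasthi et al. (2024) supplies teachers with error at most $\max_gL_g^*+\Delta$. So $\widetilde O((d+k)(\max_gL_g^*+\Delta+\epsilon)/\epsilon^2)$ on-demand labels remove both additive terms from their loss guarantee.

The proof rests on two lemmas. The first shows that the streams can be reused across mixtures. The second shows that the algorithm reads only a small part of them.

**Lemma 4.** *In the setting of Theorem 3, with probability at least $0.99$ over the streams, the following holds for all $\lambda$: every minimizer $f$ of $\widehat L_\lambda$ has $L_\lambda(f)\le\varphi(\lambda)+140\epsilon$.*

**Lemma 5.** *Fix streams for which the conclusion of Lemma 4 holds. Then $W=\sum_g\max_{s<T}\lambda_{s,g}$ satisfies $\mathbf EW=O(\ln^2T\cdot\ln k)$.*

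### 4.1. Lower Bounds

Appendix B proves the next theorem and derives the lower bounds of Theorem 1 from it.

**Theorem 6.** *Consider binary classification with VC dimension $d\ge4$, $k\ge2$ and $400\epsilon\le\theta\le1$. Take any learner with budget $(N,M)$.*

*(a) If it succeeds whenever $\mathsf{OPT}\le\theta$, then $N=\Omega((d+k)\theta/\epsilon^2)$.*

*(b) Let $2\le r\le k$. If it succeeds whenever $\mathsf{OPT}\le\theta$ and $\eta_r(P)=0$, then*
$$N=\Omega\left(\min\left\{\frac{(d+k)\theta}{\epsilon^2},\ \frac{\sqrt{(d+k)(rd+k)}}{\epsilon}\right\}\right).$$

*(c) If it succeeds whenever $\mathsf{OPT}\le\theta$ and $\eta_2(P)=0$, then $N+M=\Omega((d+k)\theta/\epsilon^2)$.*

*Parts (a) and (b) hold even if the learner is given the marginals.*

The square roots in (b) have two sources. View the noiseless labels as a table with one row per group and one column per point. A bias of order $1/\sqrt r$ in each of many columns is hard to detect, yet it determines the best compromise. A small bias in one unknown row is also hard to detect, yet it determines which group is worst off.

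## 5. Data-Dependent Choices

We now learn the teachers. A *team* is a map $\tau:[k]\to\mathcal F$, and its *rank* is the number of distinct functions it uses. Its loss on $(g,x,y)$ is $\ell(\tau_g(x),y)$. For a multiple $n$ of $k$, set $e_r=C(rd+k)\ln n/n$.

> **Algorithm 2: Learning Teachers**
>
> Start with $S=[k]$. While $S$ is nonempty:
>
> 1. Draw $n$ labeled examples, each from a uniformly random group in $S$.
> 2. Choose a team $\tau$ that minimizes its empirical loss plus $e_{\mathrm{rank}(\tau)}$.
> 3. For each $g\in S$, let $\widehat L_g$ be the loss of $\tau_g$ on $n/k$ fresh labeled examples from $g$. Set $\hat v_g=2(\widehat L_g+e_1)$.
> 4. For the $\lceil|S|/2\rceil$ groups with the smallest $\hat v_g$, set $t_g=\tau_g$, record $\hat v_g$, and remove $g$ from $S$.
>
> Return the teachers and the largest recorded value $\hat v$.

**Lemma 7.** *Under Assumption 1, Algorithm 2 uses $O(n\ln k)$ labels. With probability at least $1-1/(100n)$,*
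$$\max_gL_g(t_g)\le\hat v\le32\min_r(\eta_r(P)+e_r).$$

The value $\hat v$ tells us what the correction stage will cost. We improve the teachers until the two stages cost about the same.

> **Algorithm 3: Semi-supervised Group DRO**
>
> 1. Let $\epsilon_0=\epsilon/200$.
> 2. For $n=k,2k,4k,\dots$, run Algorithm 2 and set $v=\min\{1,\hat v+\epsilon_0\}$. Stop once $n\ge(d+k)v/\epsilon_0^2$.
> 3. Run Algorithm 1 with the last teachers and the parameters $\epsilon_0$, $v$ and $\max\{\theta,v,12\epsilon_0\}$.

**Theorem 8.** *Suppose Assumption 1 holds. Let $0<\epsilon\le1/2$, and let any $\theta\in[\mathsf{OPT},1]$ be given. With probability at least $0.9$, Algorithm 3 returns $h$ with $\max_gL_g(h)\le\mathsf{OPT}+\epsilon$ and uses*
$$O\big(Q(\eta(P),\epsilon)\,\Lambda^5\big)\text{ labeled and }O\big((d+k)(\theta+\epsilon)\Lambda^5/\epsilon^2\big)\text{ unlabeled examples.}$$

The proofs are in Appendix C. The choice $\theta=1$ is always valid and affects only the unlabeled bound, so the label bound requires no knowledge of the instance. Taking $\theta=\eta_1$ and halting when the budget runs out gives the upper bound of Theorem 1.

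**Remark 9 (Computation).** ERM over teams of a prescribed rank $r\ge3$ is NP-hard for broad families of classes (Deng and Qiao, 2024). One may instead compare just the best constant team, penalized by $e_1$, with the best unrestricted team, penalized by $e_k$. The same proof gives Theorem 8 with the minimum in $Q$ restricted to $r\in\{1,k\}$. In particular, the rate in Corollary 2 is attained with polynomially many weighted ERM calls.

## 6. Conclusion and Future Work

In on-demand group DRO for binary classification, $\mathsf{OPT}$ governs the total number of examples. The number of labels is governed instead by how well a few classifiers can serve the groups, and it can be much smaller even when the groups are unrelated.

Our lower bounds do not cover learners that choose individual points to label, or losses other than the zero-one loss. The optimal logarithmic factors also remain open.

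## Appendix A. Proofs from Section 4

### A.1. A Uniform Deviation Bound

We use a standard offset symmetrization argument (cf. Liang et al., 2015). We include it because our samples are not identically distributed.

**Lemma 10.** *Let $z_1,\dots,z_n$ be independent. Let $\Xi$ be a class of $[-1,1]$-valued functions with at most $\Pi$ restrictions to any $2n$ points, and write $\xi_i=\xi(z_i)$. Fix $\alpha\in(0,1]$ and $u>0$. With probability at least $1-3\Pi e^{-u}$, every $\xi\in\Xi$ satisfies*
$$\Big|\sum_i(\xi_i-\mathbf E\xi_i)\Big|\le3\alpha\sum_i\mathbf E\xi_i^2+\frac{6u}\alpha.$$

**Proof.** Let $X=\sup_\xi\sum_i[\xi_i-\mathbf E\xi_i-\alpha(\xi_i^2+\mathbf E\xi_i^2)]$. Introduce an independent copy of the sample and independent uniform signs $\sigma_i$. By Jensen's inequality and symmetry,
$$\mathbf Ee^{\alpha X}\le\mathbf E\sup_\xi\exp\Big(\sum_i\big[\alpha\sigma_i(\xi_i-\xi_i')-\alpha^2(\xi_i^2+\xi_i'^2)\big]\Big)\le\Pi.$$
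For the last step, condition on both samples, bound the supremum by a sum over restrictions, and use $\cosh(\alpha(a-b))\le e^{\alpha^2(a^2+b^2)}$. Thus $X\le u/\alpha$ except with probability $\Pi e^{-u}$.

Apply this to $\Xi$, to $-\Xi$, and, with parameter $1/3$, to $\{\xi^2:\xi\in\Xi\}$. Since $\xi^4\le\xi^2$, the third application gives $\sum_i\xi_i^2\le2\sum_i\mathbf E\xi_i^2+4.5u$. Substituting this into the first two proves the lemma. ∎

### A.2. Proof of Lemma 4

Each of the two sums in $\widehat L_\lambda$ depends on $\lambda$ only through a vector of counts. There are at most $(m+1)^k$ such vectors, and each uses at most $m+k$ examples. Apply Lemma 10 to each vector, with $\Pi=(2m+2k+1)^d$. Take $\alpha=\epsilon/\theta$ for the proxies and $\alpha=\epsilon/v$ for the corrections. By the choice of $u$, all these bounds hold together with probability at least $0.99$.

We have $\mathbf E\,\mathrm{cr}_g^2\le v$ and $\mathbf E\,\mathrm{px}_g^2\le2L_g(f)+2v$. Also $k/m\le k/n\le\epsilon$. The proxy term therefore deviates from its mean by at most
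$$\frac{3\epsilon}\theta\Big(2L_\lambda(f)+2v+\frac km\Big)+\frac{6u\theta}{\epsilon m}\le\frac{6\epsilon}\theta L_\lambda(f)+15\epsilon.$$
The correction term deviates by at most $\frac{3\epsilon}v(v+\frac kn)+\frac{6uv}{\epsilon n}\le12\epsilon$. Rounding the counts changes the total mean by at most $2\epsilon$. With $\beta=6\epsilon/\theta\le1/2$, we obtain
$$|\widehat L_\lambda(f)-L_\lambda(f)|\le\beta L_\lambda(f)+29\epsilon\qquad\text{for all }\lambda,f.$$
A minimizer $f$ thus satisfies $(1-\beta)L_\lambda(f)\le(1+\beta)\varphi(\lambda)+58\epsilon$. Since $\varphi(\lambda)\le\mathsf{OPT}\le\theta$, this gives $L_\lambda(f)-\varphi(\lambda)\le2(12\epsilon+58\epsilon)=140\epsilon$. ∎

### A.3. Proof of Lemma 5

The probes are independent of the streams. Let $\mathbf E_s$ denote expectation given the streams and the rounds before $s$. Set
$$A_s=\ln\sum_g\lambda_{s,g}e^{\kappa Z_{s,g}},\qquad\epsilon'=154\epsilon.$$
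By (1), $|\kappa Z_{s,g}|\le\epsilon/v\le1$. By Lemma 4, $L_{\lambda_s}(f_s)\le\varphi(\lambda_s)+140\epsilon\le13\theta$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbf E_se^{A_s}\le1+\kappa L_{\lambda_s}(f_s)+14\kappa^2\theta\le\exp\big(\kappa(\varphi(\lambda_s)+\epsilon')\big).\tag{2}$$

**Bounding the increments.** Let $0\le a<b\le T$, and let $\mu$ be a distribution on $[k]$ that is determined before round $a$. For $s\ge a$ we have $\mathbf E_s\langle\mu,Z_s\rangle=L_\mu(f_s)\ge\varphi(\mu)$. The update rule, (2) and Jensen's inequality give
$$\begin{aligned}\mathbf E[\mathrm{KL}(\mu\|\lambda_b)-\mathrm{KL}(\mu\|\lambda_a)]&=\sum_{s=a}^{b-1}\mathbf E[A_s-\kappa\langle\mu,Z_s\rangle]\\&\le\kappa\sum_{s=a}^{b-1}\mathbf E[\varphi(\lambda_s)-\varphi(\mu)+\epsilon'].\end{aligned}\tag{3}$$

Let $\lambda^*$ maximize the continuous function $\varphi$, and put $D_s=\mathbf E[\varphi(\lambda^*)-\varphi(\lambda_s)]$. Taking $\mu=\lambda^*$, $a=0$ and $b=T$ in (3) gives $\kappa\sum_{s<T}D_s\le\ln k+\kappa\epsilon'T$. Since $\kappa\epsilon'T\le308\ln k$,
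$$\kappa\sum_{s<T}(D_s+\epsilon')=O(\ln k).\tag{4}$$
Taking $\mu=\lambda_a$ in (3), and using $\varphi(\lambda_s)\le\varphi(\lambda^*)$, gives
$$\mathbf E\,\mathrm{KL}(\lambda_a\|\lambda_b)\le\kappa(b-a)(D_a+\epsilon').\tag{5}$$

**Chaining.** We use a dyadic decomposition of Rademacher–Menshov type with a random origin. Write $T=2^J$, and draw $o$ uniformly from $\{0,\dots,T-1\}$, independently of everything else. For $0\le j<J$, let
$$I_j=\{a:\ 0\le a<T-2^j,\ a\equiv o\bmod 2^j\}.$$

Any $s<T$ can be reached from $o$ by following the binary digits of $|s-o|$ from largest to smallest. For each $j$, this path uses at most one interval $[a,a+2^j]$, and that interval has $a\in I_j$. By Cauchy–Schwarz,
$$\max_{s<T}\lambda_{s,g}\le(J+1)\Big(\lambda_{o,g}+\sum_{j<J}\sum_{a\in I_j}\big(\sqrt{\lambda_{a+2^j,g}}-\sqrt{\lambda_{a,g}}\big)^2\Big).$$

Sum over $g$ and use $\sum_g(\sqrt{\mu_g}-\sqrt{\nu_g})^2\le\mathrm{KL}(\mu\|\nu)$. Each $a$ lies in $I_j$ with probability at most $2^{-j}$, which cancels the factor $b-a=2^j$ in (5). Hence
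$$\mathbf EW\le(J+1)\Big(1+J\kappa\sum_{a<T}(D_a+\epsilon')\Big)=O(J^2\ln k)$$
by (4). ∎

### A.4. Proof of Theorem 3

Condition on streams for which the conclusion of Lemma 4 holds.

**Accuracy.** Iterating (2) and applying Markov's inequality shows that, with probability at least $0.99$,
$$\sum_sA_s\le\kappa T(\mathsf{OPT}+\epsilon')+\ln100.$$
By (1), we also have $\mathbf E_se^{-\kappa Z_{s,g}}\le\exp(-\kappa(1-\kappa)L_g(f_s)+\kappa^2\theta)$. Apply Markov's inequality to the corresponding supermartingale and take a union bound. With probability at least $0.99$, for all $g$,
$$\kappa(1-\kappa)\sum_sL_g(f_s)\le\kappa\sum_sZ_{s,g}+\kappa^2\theta T+\ln(100k).$$
Finally, $\lambda_{T,g}\le1$ implies $\kappa\sum_sZ_{s,g}\le\ln k+\sum_sA_s$.

Combine these three bounds and divide by $\kappa T\ge\ln k/\epsilon$. Since $2\ln(100k)\le16\ln k$, we get $(1-\kappa)L_g(h)\le\mathsf{OPT}+171\epsilon$. As $\kappa\le1/12$ and $\kappa\,\mathsf{OPT}\le\epsilon$, it follows that $L_g(h)\le\mathsf{OPT}+200\epsilon$.

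**Sample sizes.** The algorithm reads at most $nW+k$ labeled and $mW+k$ unlabeled examples from the streams. By Lemma 5 and Markov's inequality, $W=O(\Lambda^3)$ with probability at least $0.99$.

It also makes $kT\le2k\theta\ln k/\epsilon^2$ probes. The expected number of labeled probes is $pkT\le2kv\ln k/\epsilon^2$, and the actual number exceeds $100$ times this with probability at most $0.01$.

The five failure probabilities, including that of Lemma 4, sum to at most $0.05$. ∎

## Appendix B. Proofs of the Lower Bounds

All instances below are supported on $d$ shattered points, so every labeling we use is realized by $\mathcal F$. One point $x_0$ always has label $-1$ and carries all mass not otherwise assigned. We represent a randomized classifier by its mean prediction $h(x)\in[-1,1]$, so that $L_g(h)=\mathbf E_{P_g}(1-yh(x))/2$. Call $h$ *good* if $\max_gL_g(h)\le\mathsf{OPT}+\epsilon$.

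### B.1. A Bias in Many Columns

**Lemma 11.** *Suppose $d\ge1025$. In cases (a) and (c) of Theorem 6, the respective budgets $N$ and $N+M$ are $\Omega(d\theta/\epsilon^2)$. In case (b),*
$$N=\Omega\big(d\min\{\theta/\epsilon^2,\sqrt{\min\{r,d\}}/\epsilon\}\big).$$

**Proof.** Let $m=\lfloor(d-1)/2\rfloor\ge512$, and draw $\sigma$ uniformly from $\{\pm1\}^m$. Each construction has a bias $\gamma\in[16\epsilon/\theta,1]$ and places mass $\rho=16\epsilon/\gamma\le\theta$ outside $x_0$.

**Case (a).** Every group puts mass $\rho/m$ on each of $x_1,\dots,x_m$. Each label at $x_i$ is a fresh random sign with mean $\gamma\sigma_i$. Identify $h$ with $(h(x_i))_{i\le m}$. Then
$$\mathsf{OPT}=\frac\rho2(1-\gamma),\qquad L_g(h)\ge\frac\rho2\Big(1-\frac{\gamma\langle h,\sigma\rangle}m\Big).$$
So a good $h$ has $\langle h,\sigma\rangle\ge7m/8$.

Compare this experiment with a reference experiment that has the same $\rho$ and zero bias. There $h$ is independent of $\sigma$, so Hoeffding's inequality gives $\langle h,\sigma\rangle\ge m/2$ with probability at most $e^{-m/8}$.

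A label $y$ at $x_i$ multiplies the likelihood ratio between the two experiments by $1+\gamma\sigma_iy$. Each labeled request therefore multiplies the ratio's second moment under the reference law by at most $1+\rho\gamma^2$. Unlabeled requests leave it unchanged. By Cauchy–Schwarz,
$$\Pr[\langle h,\sigma\rangle\ge m/2]\le\exp(\rho\gamma^2N/2-m/16).\tag{6}$$
Success therefore requires $\rho\gamma^2N=\Omega(m)$, that is,
$$N=\Omega\big(d/(\epsilon\gamma)\big).\tag{7}$$
Taking $\gamma=16\epsilon/\theta$ proves (a). Taking $\gamma=1$ gives $N=\Omega(d/\epsilon)$ on instances with $\mathsf{OPT}=0$, which proves (b) for $r<64$.

**Case (b), $r\ge64$.** Let $q=\min\{r,\lfloor m/8\rfloor\}\ge64$ and $\gamma=\max\{16\epsilon/\theta,8/\sqrt q\}$. Keep the same marginals.

Given $\sigma$, draw a table of independent signs $y_{gi}$ with means $\gamma\sigma_i$, for $g\le q$ and $i\le m$. Group $g\le q$ always labels $x_i$ by $y_{gi}$, and the other groups copy group $1$. Thus $\eta_r(P)=0$. Only the first observation of a table entry changes the likelihood ratio, so (6) still holds.

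Let $E$ be the event that $\langle y_g,\sigma\rangle\ge7\gamma m/8$ for every row $g$. By Chebyshev's inequality, a row fails this with probability at most $64/(\gamma^2m)\le q/m\le1/8$. The rows are independent given $\sigma$, so
$$\Pr[E]\ge(7/8)^{m/8}\ge e^{-m/50}.$$
On $E$, the classifier $\sigma$ shows that $\mathsf{OPT}\le\frac\rho2(1-7\gamma/8)\le\theta$.

Let $\bar y$ be the average row. The average loss of $h$ over the first $q$ groups is at least $\frac\rho2(1-\langle h,\bar y\rangle/m)$. On $E$, a good $h$ therefore has $\langle h,\bar y\rangle\ge3\gamma m/4$. This forces
$$\langle h,\sigma\rangle\ge m/2\qquad\text{or}\qquad\|\bar y-\gamma\sigma\|_1\ge\gamma m/4.$$
By Hoeffding's inequality and a union bound over sign vectors, the second event has probability at most $2^me^{-q\gamma^2m/32}\le e^{-m}$. The learner succeeds on every instance in $E$, so
$$0.9\,e^{-m/50}\le\exp(\rho\gamma^2N/2-m/16)+e^{-m}.$$
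As $m\ge512$, this again gives (7), which is the claimed bound.

**Case (c).** Use $2m$ points $x_{i,s}$, with $i\le m$ and $s\in\{\pm1\}$. There are two groups, indexed by $b\in\{\pm1\}$, and any other groups are copies of these. Group $b$ gives $x_{i,s}$ the label $b$ and the mass $\frac\rho{2m}(1+\gamma bs\sigma_i)$. Thus $\eta_2(P)=0$.

The classifier $x_{i,s}\mapsto s\sigma_i$ has loss $\frac\rho2(1-\gamma)$ on both groups. For any $h$, put $\tilde h_i=(h(x_{i,1})-h(x_{i,-1}))/2$. The average of the two losses of $h$ is at least $\frac\rho2(1-\gamma\langle\tilde h,\sigma\rangle/m)$.

Every request, labeled or not, now multiplies the second moment of the likelihood ratio by $1+\rho\gamma^2$. The argument for (a) applies with $\tilde h$ and $N+M$ in place of $h$ and $N$. ∎

### B.2. A Bias in One Row

**Lemma 12.** *In cases (a) and (c) of Theorem 6, the respective budgets $N$ and $N+M$ are $\Omega(k\theta/\epsilon^2)$. In case (b),*
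$$N=\Omega\big(k\min\{\theta/\epsilon^2,\sqrt{1+rd/k}/\epsilon\}\big).$$

**Proof.** We first show that a good classifier solves a testing problem.

**The construction.** Take points $x_0,c_1,c_2$ and $b$ disjoint blocks of $m$ points each, where $bm\le d-3$. Each block has one *anchor* group and $q$ *candidate* groups, where $b(q+1)\le k$. Any remaining groups copy an anchor. Fix numbers $0\le a\le\rho\le\theta/4$.

- Every group puts mass $a+3\epsilon$ on $c_1$ and mass $3\epsilon$ on $c_2$.
- An anchor puts mass $\rho/m$ on each point of its block. All its labels are $-1$.
- A candidate labels $c_1$ and $c_2$ by $+1$, and puts mass at most $\rho/m$ on each point of its block. Unless stated otherwise, this mass is exactly $\rho/m$.

For a candidate $g$, let $a_g$ be the probability of drawing a positive example in its block. We also allow a candidate to be replaced by an exact copy of its anchor, in which case $a_g=0$.

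**Learning implies testing.** The classifier that is positive exactly on $\{c_1,c_2\}$ has loss $a+6\epsilon$ on anchors and their copies, and loss $a_g$ on the other candidates. In particular, $\mathsf{OPT}\le\theta$ always.

Suppose $\max_ga_g\le a$. The classifier that is positive only at $c_1$ shows that $\mathsf{OPT}\le a+3\epsilon$. So a good $h$ has loss at most $a+4\epsilon$ on every anchor.

Suppose instead that $a^*=\max_ga_g\ge a+6\epsilon$, so that $\mathsf{OPT}\le a^*$. Add the losses of any $h$ on a maximizing candidate and on its anchor. The points $c_1,c_2$ contribute exactly $a+6\epsilon$. On the block, the anchor has at least the candidate's mass at every point, so the sum is minimized by $h\equiv-1$ and is at least $a^*$. A good $h$ has loss at most $a^*+\epsilon$ on the candidate. Its loss on the anchor is therefore at least $a+5\epsilon$.

The anchors are fixed, known distributions. A good output thus distinguishes the two cases without further samples.

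**Hiding the deviating group.** Let $\pi_0$ and $\pi_1$ be priors on a candidate's distribution, supported on $a_g\le a$ and on $a_g\ge a+6\epsilon$ respectively. Suppose the laws of $\lfloor n\rfloor$ labeled examples under the two priors are within total variation distance $1/2$. We claim that
$$N\ge bqn/4\tag{8}$$
if the candidates' marginals are fixed, and that the same bound holds for $N+M$ otherwise. For the latter, treat every request as labeled.

Suppose (8) fails. In the null experiment, draw all candidates independently from $\pi_0$. Some candidate $g$ receives fewer than $n/4$ labeled requests in expectation. Consider the event that the test reports the null and that $g$ receives at most $n$ labeled requests. By Markov's inequality, it has probability at least $0.9-0.25$.

If $g$ is drawn from $\pi_1$ instead, this event has probability at most $0.1$. But the event depends only on the first $\lfloor n\rfloor$ labeled examples of $g$ and on independent data whose law is unchanged. This contradicts the total variation bound and proves (8).

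**Cases (a) and (c).** Take $b=m=1$, $q=k-1$, $\rho=\theta/4$, $a=\rho/2$ and $\delta=6\epsilon/\rho$. The label of the block point is positive with probability $1/2$ under $\pi_0$ and $1/2+\delta$ under $\pi_1$. The KL divergence per example is at most $4\rho\delta^2$. By Pinsker's inequality we may take $n=1/(8\rho\delta^2)=\Omega(\theta/\epsilon^2)$, which proves (a).

For (c), move each candidate's negative examples at the block point to $x_0$. This leaves $a_g$ unchanged and cannot increase total variation. All candidates now share one noiseless labeling, so $\eta_2(P)=0$.

**Case (b), $rd/k<1024$.** Take $b=m=1$, $q=k-1$, $a=0$ and $\rho=6\epsilon$. Under $\pi_0$ the candidate copies the anchor. Under $\pi_1$ it labels $c_1$, $c_2$ and the block point positively. Then $\eta_2(P)=0$. The two distributions differ only on a set of mass $12\epsilon$, so we may take $n=1/(24\epsilon)$. This gives $N=\Omega(k/\epsilon)$.

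**Case (b), $rd/k\ge1024$.** Take $b=\lfloor k/r\rfloor$ and $q=r-1$, so that $bq\ge k/4$. Let $m$ be the largest even integer that is at most $(d-3)/b$. Since $d-3\ge d/4$, we have $m\ge256$ and $m\ge rd/(8k)$. Set
$$j=\big\lceil\max\{\sqrt m,\ 24\epsilon m/\theta\}\big\rceil,\qquad\delta=j/m,\qquad\rho=6\epsilon/\delta,\qquad a=\rho/2.$$
Then $m^{-1/2}\le\delta\le1/8$ and $\rho\le\theta/4$.

A candidate labels its block without noise, using a uniformly random set of positive points. This set has size $m/2$ under $\pi_0$ and $m/2+j$ under $\pi_1$. Accordingly, $a_g$ equals $a$ or $a+6\epsilon$.

Since the blocks are disjoint, one classifier fits the $i$-th candidates of all blocks at once. One more classifier fits all anchors. Hence $\eta_r(P)=0$.

Take $n=1/(400\rho\delta^2)$. The features have the same law under both priors. By Markov's inequality, with probability at least $3/4$, at most $1/(100\delta^2)\le m/4$ of them lie in the block. Condition on such features and reveal the labels of the distinct block points one at a time.

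After $i\le m/4$ labels, the next one is positive with some probability $p_0\in[1/3,2/3]$ under $\pi_0$. Under $\pi_1$, this probability is larger by $j/(m-i)\le4\delta/3$. The KL divergence of one step is therefore at most
$$\frac{(4\delta/3)^2}{p_0(1-p_0)}\le8\delta^2.$$
The total divergence is at most $0.08$, so Pinsker's inequality bounds the conditional total variation by $0.2$. The overall distance is at most $0.25+0.2<1/2$.

Finally, $n=1/(2400\epsilon\delta)=\Omega(\min\{\sqrt m/\epsilon,\theta/\epsilon^2\})$, and (8) completes the proof. ∎

### B.3. Proof of Theorem 6

Suppose $d\ge\max\{k,1025\}$. Then $r\le d$, $d+k\le2d$ and $\sqrt{(d+k)(rd+k)}\le2d\sqrt r$, so Lemma 11 gives all three bounds.

Otherwise $d+k=O(k)$ and $\sqrt{(d+k)(rd+k)}=O(k\sqrt{1+rd/k})$, so Lemma 12 gives them. ∎

### B.4. Proof of the Lower Bounds in Theorem 1

Every instance with $\mathsf{OPT}\le\eta_1$ and $\eta_2(P)=0$ obeys $\eta$. So Theorem 6(c), with $\theta=\eta_1$, gives the bound on $N+M$.

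For the bound on $N$, define
$$s_r=\sqrt{\frac{rd+k}{d+k}}\ge1,\qquad w=\min_r(\eta_r+\epsilon s_r),\qquad\theta=\max\{w/2,400\epsilon\}.$$
Then $Q(\eta,\epsilon)=(d+k)w/\epsilon^2$. Since $w\le\eta_1+\epsilon$, we have $\theta\le\eta_1$.

If $\eta_k\ge\theta$, every instance with $\mathsf{OPT}\le\theta$ obeys $\eta$. Theorem 6(a) then gives $N=\Omega(Q(\eta,\epsilon))$.

Otherwise, let $r\ge2$ be the first index with $\eta_r<\theta$. Every instance with $\mathsf{OPT}\le\theta$ and $\eta_r(P)=0$ obeys $\eta$. By Theorem 6(b),
$$N=\Omega\big((d+k)\min\{\theta,\epsilon s_r\}/\epsilon^2\big).$$
It remains to check that $\epsilon s_r=\Omega(w)$. If $\theta=w/2$, then $w\le\eta_r+\epsilon s_r<w/2+\epsilon s_r$. If $\theta=400\epsilon$, then $w\le800\epsilon\le800\epsilon s_r$. ∎

## Appendix C. Proofs from Section 5

### C.1. Proof of Lemma 7

There are at most $1+\log_2k$ phases, and each uses at most $2n$ labels.

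Fix a phase, and write $L_S(\tau)=|S|^{-1}\sum_{g\in S}L_g(\tau_g)$. Teams of rank at most $r$ have at most $k^k(2n+1)^{rd}$ restrictions to any $2n$ examples. Apply Lemma 10 with $\alpha=1/6$ to each rank, with $u$ a large multiple of $(rd+k)\ln n$. Apply it also to each validation sample, with $u$ a large multiple of $\ln n$.

Since $n\ge k$, a union bound shows that the following hold in all phases, except with probability $1/(100n)$:
$$|\widehat L_S(\tau')-L_S(\tau')|\le\tfrac12L_S(\tau')+e_{\mathrm{rank}(\tau')}\qquad\text{for every team }\tau',$$
$$|\widehat L_g-L_g(\tau_g)|\le\tfrac12L_g(\tau_g)+e_1\qquad\text{for every }g\in S.$$

Let $w=\min_r(\eta_r(P)+e_r)\ge e_1$. For any team $\tau'$ of rank at most $r$, the selected team $\tau$ satisfies
$$L_S(\tau)\le2\big(\widehat L_S(\tau)+e_{\mathrm{rank}(\tau)}\big)\le2\big(\widehat L_S(\tau')+e_r\big)\le3L_S(\tau')+4e_r.$$
Taking the infimum over $\tau'$ and $r$ gives $L_S(\tau)\le4w$.

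The validation bound gives $L_g(\tau_g)\le\hat v_g\le3L_g(\tau_g)+4e_1$. The values $\hat v_g$ therefore average at most $16w$ over $S$. The smallest $\lceil|S|/2\rceil$ of them are each at most $32w$. ∎

### C.2. Proof of Theorem 8

Summing over $n=k,2k,\dots$, the conclusion of Lemma 7 holds in every call with probability at least $0.99$. Assume this event.

Since $v\le1$, the loop stops with $n\le2(d+k)/\epsilon_0^2$, so $\ln n=O(\Lambda)$ throughout. If the loop does not stop at $n$, then for every $r$,
$$n=O\left(\frac{d+k}{\epsilon^2}\Big(\eta_r(P)+\epsilon+\frac{(rd+k)\Lambda}n\Big)\right).$$
Write $Q=Q(\eta(P),\epsilon)$, and note that $Q\ge(d+k)/\epsilon$. Solving for $n$ and minimizing over $r$ gives $n=O(Q\sqrt\Lambda)$.

The final value of $n$ is either $k$ or twice a value at which the loop did not stop, so it obeys the same bound. Hence the loop uses $O(Q\Lambda^{3/2})$ labels. By the stopping rule, $(d+k)v/\epsilon_0^2=O(Q\sqrt\Lambda)$.

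The inputs to Algorithm 1 satisfy Setting 1. By Theorem 3, with probability at least $0.95$ its output has worst-group loss at most $\mathsf{OPT}+200\epsilon_0=\mathsf{OPT}+\epsilon$. On the same event it uses $O(Q\Lambda^5)$ labels and
$$O\big((d+k)(\theta+v+\epsilon)\Lambda^4/\epsilon^2\big)$$
unlabeled examples. The term $r=1$ gives $Q\le(d+k)(\theta+\epsilon)/\epsilon^2$, so $v=O((\theta+\epsilon)\sqrt\Lambda)$. This yields the stated unlabeled bound. ∎
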